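# The Degree Factor in Agnostic Online Strategic Classification Is Necessary, Even with Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of agents who manipulate their features along a known graph of out-degree $\Delta$. Ahmadi, Yang and Zhang showed that the strategic Littlestone dimension $d$ is the optimal deterministic mistake bound on realizable sequences. Their agnostic bound is $\tilde O(\Delta\cdot\mathsf{OPT}+\Delta\cdot d)$, and they left open whether the second factor of $\Delta$ is needed. We show that it is, even for randomized learners facing a sequence fixed in advance. If the best hypothesis makes at most $k$ mistakes and $2\le k\le d$, the optimal expected number of mistakes is $\Theta(d\min\{\Delta,k/\log k\})$ in the worst case. The lower bound embeds a secret-sharing scheme in the manipulation graph. For deterministic learners we find the worst-case rate for all parameters. When $k<\Delta$ the value is exactly $(k+1)(d+1)-1$, so restarting the realizable learner after each failure is optimal.

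## 1 Introduction

A classifier that allocates loans or admissions changes the data it receives, because applicants adjust their features in order to be accepted. In the online version of this problem, the decision maker sees only the adjusted features. When an unqualified applicant is accepted, it may be impossible to tell where that applicant started, or how another classifier would have fared.

Ahmadi, Yang and Zhang [AYZ24] solved the realizable case for deterministic learners. They attached to each hypothesis class and manipulation graph a *strategic Littlestone dimension* $d$, and proved that it equals the optimal mistake bound. In the agnostic case, where the best hypothesis makes $\mathsf{OPT}$ mistakes, they proved the regret bound

$$O\big(\Delta\cdot\mathsf{OPT}+\Delta\cdot d\,(\log T+\log\Delta^-)\big).$$

Here $T$ is the horizon, and $\Delta$ and $\Delta^-$ are the maximum out-degree and in-degree. The known deterministic lower bounds were $\Omega(\Delta\cdot\mathsf{OPT})$ and $\Omega(d)$. Closing this gap is their first open problem, and understanding randomized learners is their second.

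The term $\Delta d$ looks like double counting, since $d$ already accounts for the graph. Moreover, in classical online learning, $k$ wrong labels raise the mistake bound only to $O(d+k)$. We show that with strategic agents, a handful of wrong labels can multiply the entire cost of learning by $\Delta$.

### 1.1 Our Results and Techniques

The table gives the worst-case optimal number of mistakes when $\mathsf{OPT}\le k$ and $2\le k\le d$. Randomized learners face an oblivious adversary.

| | Only manipulated features observed | Original features revealed after each round |
|---|---|---|
| Deterministic | $\Theta(d\min\{\Delta,k\})$ | $\Theta(d\min\{\Delta,k\})$ |
| Randomized | $\Theta(d\min\{\Delta,k/\log k\})$ | $\Theta(d)$ |

**A lower bound for randomized learners.** Our main result is that $O(\Delta\log\Delta)$ wrong labels force $\Omega(\Delta d)$ expected mistakes within $O(\Delta^2d)$ rounds, however large $d$ is. In our instance, negative agents carry shares of a secret, and the classifier determines which shares the learner sees. On realizable data, $O(d)$ mistakes recover the secret. We arrange that all the ways of recovering it from far fewer than $\Delta d$ mistakes can be spoiled by a few corrupted agents, whose shares look like genuine ones.

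**A matching algorithm.** Randomization saves exactly a factor of $\log k$ in the dependence on $k$. Our algorithm spreads its updates over about $k/\log k$ copies of the realizable learner, so that some copy is likely to avoid every wrong label. We also remove both logarithms from the bound of [AYZ24].

**An exact bound for deterministic learners.** A second construction, based on chains of subspaces, shows that each of the first $\Delta-1$ wrong labels can cost $d+1$ further mistakes. Its graph has in-degree one, and the learner errs in every round. This rules out a deterministic bound of $\tilde O(\Delta\cdot\mathsf{OPT}+d)$, even one that hides powers of $\log T$ and $\log\Delta^-$.

### 1.2 Further Related Work

Ahmadi, Blum and Yang [ABY23] introduced the online model and proved the deterministic $\Omega(\Delta\cdot\mathsf{OPT})$ bound on a star. In terms of the classical Littlestone dimension $\mathsf{Ldim}$, Cohen, Mansour, Moran and Shao [CMMS24] proved a realizable lower bound of $\Omega(\Delta\cdot\mathsf{Ldim})$ for deterministic learners. Hutton, Melrod and Shao [HMS26] extended it to randomized learners. Since these last two bounds are realizable, they never exceed $d$. Bounds for bandit multiclass learning with wrong labels [FHMM24] are likewise stated in terms of the full-information dimension.

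The construction of [HMS26] is the closest to ours, and we borrow two of its devices. One is a negative agent adjacent to all but one of several vertices. The other is a supply of agents with known labels that penalize exploration. Our cryptographic tools are additive sharing for a general access structure [ISN87, BL88], threshold sharing [Sha79], and the leftover hash lemma [ILL89]. Protecting shares with extractors is familiar from leakage-resilient secret sharing [SV19]. Proposition 4.2 combines the biased vote of [ABY23] with the cloning of learners used in [AL99, CMMS24].

## 2 Model and Preliminaries

### 2.1 Strategic classification

An *instance* is a directed graph $G$ on a feature space $\mathcal X$ together with a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, both known to the learner. Let $N^+[x]$ consist of $x$ and its out-neighbors. A classifier $h$ *accepts* $v$ if $h(v)=+1$. Its *effective label* $\tilde h(x)$ is $+1$ if it accepts some vertex of $N^+[x]$, and $-1$ otherwise. It *errs* on the agent $(x,y)$ if $\tilde h(x)\ne y$.

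In round $t$, the learner commits to any classifier $h_t$. The agent $(x_t,y_t)$ moves to an accepted vertex $v_t\in N^+[x_t]$, with ties broken adversarially. If there is none, then $v_t=x_t$. The learner observes $(v_t,y_t)$.

We write $\mathsf{OPT}$ for the number of errors of the best $h^\star\in\mathcal H$, and call the rounds where $h^\star$ errs *corrupted*. Regret is the number of mistakes minus $\mathsf{OPT}$. Throughout, $\log$ has base two.

### 2.2 The strategic Littlestone dimension

We use the dimension $\mathsf{SLdim}(\mathcal H,G)$ only through the following result.

**Proposition 2.1** ([AYZ24, Theorem 3.3]). *The optimal worst-case number of mistakes of a deterministic learner on sequences with $\mathsf{OPT}=0$ equals $\mathsf{SLdim}(\mathcal H,G)$. It is attained by an algorithm called $\mathsf{SSOA}$.*

For each instance, consider the optimal deterministic mistake bound over finite sequences with $\mathsf{OPT}\le k$. Let $\mathcal M^{\rm det}(d,\Delta,k)$ be its supremum over instances with $\mathsf{SLdim}\le d$ and out-degree at most $\Delta$. Define $\mathcal M^{\rm rand}(d,\Delta,k)$ in the same way, using the expected mistakes of randomized learners on sequences fixed in advance. Learners may know $k$. Our lower bounds also allow them to know $T$.

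## 3 A Lower Bound for Randomized Learners

**Theorem 3.1** (Optimal randomized mistake bound). *For all $d,\Delta\ge1$ and $k\ge2$,*

$$\Omega\Big(k+d\min\Big\{\Delta,\frac{k}{\log k}\Big\}\Big)\le\mathcal M^{\rm rand}(d,\Delta,k)\le O\Big(\min\Big\{\Delta(d+k),\ k+\frac{dk}{\log k}\Big\}\Big).$$

*The two sides match whenever $k\le d$ or $k/\log k\le\Delta$.*

The upper bound is established in Section 4. The lower bound follows from the next theorem by a choice of parameters (Appendix A.4).

**Theorem 3.2.** *Let $K\ge256$ be a power of two and let $b\ge1$ be an integer. There is a finite instance with out-degree $2K$ and $\mathsf{SLdim}\le320b+1$ with the following property. For every randomized learner, some sequence of length $T=4(2K+1)Kb$ with $\mathsf{OPT}\le K\log K$ causes at least $Kb/16$ expected mistakes. This holds under a fixed tie-breaking rule known to the learner.*

### 3.1 Placing the shares

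There will be $n=Kb$ *phases* and $K$ *colors*. Put $D=160b$, and let $\mathcal I$ be the family of $D$-element subsets of $[n]$. The *head* of $I\in\mathcal I$ is the set of its $D/2$ smallest elements. Given a coloring $\sigma:2^{[n]}\to[K]$, write $\sigma_j(I)=\sigma(I\cap[j])$.

Each $I$ will hold its own sharing of the secret, with one share in color $\sigma_j(I)$ of each phase $j\in I$. That color depends only on the elements of $I$ up to $j$, so a learner can collect a full set of shares online.

To record which shares a learner sees, we use a *word*: a string $w\in([K]\cup\{*\})^n$ with at most $6b$ stars. A star means that every color of that phase was seen. We say that $I$ *matches* $w$ if $w_j\in\{*,\sigma_j(I)\}$ for all $j\in I$.

**Lemma 3.3** (Few heads). *There is a coloring $\sigma$ such that, for every word $w$, the sets matching $w$ have fewer than $K^2$ distinct heads.*

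We prove this in Appendix A.1, and fix such a coloring. Each head contains an $80/K$ fraction of the phases, so $K\log K$ random phases are likely to meet every matching set.

### 3.2 The instance

**Data.** Let $Q=\mathbb F_2^{\log K}$ and $R=Q^n$. Take a finite field $Y$ of characteristic two with

$$\sqrt{|Y|}\ge 8nK\,|R|^{|\mathcal I|}.\tag{1}$$

Fix an $\mathbb F_2$-linear surjection $y\mapsto(y[I])_{I\in\mathcal I}$ from $Y$ onto $R^{\mathcal I}$. A *key* is a polynomial of degree at most one over $Y$. Let $\mathcal K$ be the set of the $|Y|^2$ keys.

A *datum* $\omega=(r,e,\kappa)$ gives each phase $j$ an *answer* $r_j\in Q$, a *seed* $e_j\in Y$, and keys $\kappa_j=(\kappa_{j,1},\dots,\kappa_{j,K})$. The secret is $r\in R$. The datum is *valid* if, for every $I\in\mathcal I$,

$$\sum_{j\in I}\kappa_{j,\sigma_j(I)}(e_j)[I]=r.\tag{2}$$

The *context* of phase $j$ is $c_j=(j,r_{<j},e_{<j})$. Finally, identify all data with distinct elements of a large finite field $F$, and fix distinct nonzero $\xi_1,\dots,\xi_n\in F$.

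**Graph.** There is a sink $\top$. For every possible context $c$ and all $a\in Q$, $i\in[K]$, $\mu\in\mathcal K$, $\lambda\in\mathcal K^K$ and *tags* $\tau\in F$, we have the following vertices.

| Vertex | Out-neighbors |
|---|---|
| $\mathsf{answer}(c,a)$ | $\top$ |
| $\mathsf{key}(c,a,i,\mu)$, of color $i$ | $\top$ |
| $\mathsf{center}(c,a,\lambda)$ | $\mathsf{answer}(c,a')$ for all $a'$, and $\mathsf{key}(c,a,i,\lambda_i)$ for all $i$ |
| $\mathsf{guard}(c,a,\lambda)$ | $\mathsf{center}(c,a,\lambda)$ |
| $\mathsf{probe}(c,a,\lambda,\tau)$ | $\mathsf{answer}(c,a')$ for $a'\ne a$, and $\mathsf{key}(c,a,i,\lambda_i)$ for all $i$ |

The maximum out-degree is $2K$.

**Hypotheses.** There is one hypothesis $h_P$ for each polynomial $P$ over $F$ of degree less than $D$ such that $P(0)=(r,e,\kappa)$ is a valid datum. Its *true probes* are

$$u_j=\mathsf{probe}(c_j,r_j,\kappa_j,P(\xi_j)),\qquad j\in[n].$$

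It accepts exactly the following vertices:

- the sink $\top$;
- all probes other than $u_1,\dots,u_n$;
- all answer vertices other than $\mathsf{answer}(c_j,a)$ with $j\in[n]$ and $a\ne r_j$.

Thus $\tilde h_P$ is negative exactly on the guards and the true probes.

**Lemma 3.4** (Small dimension). *This instance has $\mathsf{SLdim}\le2D+1$.*

The proof is in Appendix A.2.

*Proof sketch of Theorem 3.2.* We present one probe per phase, hidden among random centers and guards. To classify these correctly, the learner must accept an out-neighbor of most centers. A probe then usually moves, which causes a mistake and reveals at most one key. The seed $e_j$ appears only after phase $j$, so the classifier cannot extract information about the other shares. We corrupt the keys in $K\log K$ random phases. By Lemma 3.3, every complete set of shares that the learner collects is then likely to contain a corrupted one. The learner therefore does little better than it would on uniformly random data. The full proof is in Appendix A.3. ∎

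## 4 Matching Upper Bounds

Fix an instance with $\mathsf{SLdim}\le d$. A *record* $\rho$ is a list of observations. Let $f_\rho$ be the classifier that $\mathsf{SSOA}$ outputs after $\rho$, chosen arbitrarily if this is undefined. If $f_\rho$ errs on $(x,y)$, we may *extend* $\rho$ by appending $(v,y)$, where $v$ is any best response of $x$ to $f_\rho$. By Proposition 2.1, a record built only from extensions on uncorrupted rounds has length at most $d$.

A *copy* holds a record, initially empty, and erases it whenever its length reaches $d+1$. Every erased record contains a corrupted round. Hence

$$\text{a copy extended on at most $\ell$ corrupted rounds is extended at most $(\ell+1)(d+1)-1$ times.}\tag{3}$$

**Algorithm 1.** Keep $L=\lceil4k/\log k\rceil$ copies. Let $n_i$ be the number of extensions of copy $i$ so far. In each round:

1. Set $\Phi=\sum_i2^{-n_i}$ and $p_i=2^{-n_i}/\Phi$. Call copy $i$ *active* if $p_i\ge1/(2L)$.
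2. Draw $J$ uniformly from $[L]$.
3. If copy $J$ is active, play its classifier, and extend it if it errs.
4. Otherwise, play the classifier of an active copy drawn in proportion to $p$, and extend nothing.

**Theorem 4.1.** *Let $k\ge2$. On every fixed sequence with $\mathsf{OPT}\le k$, Algorithm 1 makes at most $8L(\ln L+2d+2)=O(k+dk/\log k)$ expected mistakes.*

The remaining upper bounds do not require knowledge of $\mathsf{OPT}$.

**Proposition 4.2.** *Some deterministic learner makes at most $3(\Delta+2)(d+\mathsf{OPT})$ mistakes. If $x_t$ is revealed after each round, some randomized learner makes at most $3(d+\mathsf{OPT})$ expected mistakes.*

Both results are proved in Appendix B.

## 5 Deterministic Learners

**Theorem 5.1** (Optimal deterministic mistake bound). *For all $d,k\ge0$ and $\Delta\ge1$,*

$$\min\{(k+1)(d+1),\ \Delta(\max\{k,d\}+1)\}-1\ \le\ \mathcal M^{\rm det}(d,\Delta,k)\ \le\ \min\{(k+1)(d+1)-1,\ 3(\Delta+2)(k+d)\}.$$

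*In particular, $\mathcal M^{\rm det}(d,\Delta,k)=(k+1)(d+1)-1$ when $k<\Delta$. The lower bound uses a finite graph of in-degree one and forces a mistake in every round. It holds even if $x_t$ is revealed after each round.*

*Proof sketch.* Hypotheses are proper subspaces of $\mathbb F_q^{d+1}$. Each component of the graph lists $\Delta$ vectors and asks for the first one outside the target subspace. The adversary maintains a chain of subspaces, one for each number of errors up to $k$. It chooses lists so that each mistake raises the dimension of at most one of them. The full proof is in Appendix C. ∎

**Remark 5.2** (Comparison with previous results). Take $k=\Delta-1$ and $d=\Delta^2$. Then $T=\Theta(\Delta^3)$ and the regret is $\Theta(\Delta^3)$, whereas $\Delta\cdot\mathsf{OPT}+d=O(\Delta^2)$. The full factor of $\Delta$ between the upper and lower bounds of [AYZ24] is therefore attained.

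## 6 Discussion and Future Research

**Small in-degree.** The instance of Theorem 3.2 has a polynomial horizon but a very large in-degree. It does not exclude a randomized bound that replaces $\Delta d$ by $d\cdot\mathrm{polylog}(\Delta^-)$. Theorem 5.1 does exclude this for deterministic learners.

**Remaining regimes.** Against adaptive adversaries, the optimal randomized bound lies between $\mathcal M^{\rm rand}$ and $\mathcal M^{\rm det}$. For $k\le d$ this leaves a factor of $O(\log k)$. Against oblivious adversaries, we have not determined the rate when both $k\gg d$ and $k/\log k\gg\Delta$.

## A Supplementary Materials for Section 3

### A.1 Proof of Lemma 3.3

Choose the values of $\sigma$ independently and uniformly. Fix a word $w$. Put $p_j=1$ if $w_j=*$, and $p_j=1/K$ otherwise, so that $\sum_jp_j\le7b$.

Let $s=K^2$. Consider sets $I_1,\dots,I_s\in\mathcal I$ with distinct heads, written as increasing sequences and listed in lexicographic order. Put $U_1=I_1$. For $m>1$, let $U_m$ be what remains of $I_m$ after deleting its longest common prefix with $I_{m-1}$. The heads are distinct, so $|U_m|>80b$ for every $m$. Also, $(U_1,\dots,U_s)$ determines $(I_1,\dots,I_s)$.

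Sequences that share a prefix are consecutive in lexicographic order. Hence the prefixes $I_m\cap[j]$, for $m\in[s]$ and $j\in U_m$, are all distinct, and their colors are independent. The probability that every $I_m$ matches $w$ is therefore at most $\prod_m\prod_{j\in U_m}p_j$. Since $7\mathrm e/80<1/4$,

$$\sum_{U:\,|U|>80b}\ \prod_{j\in U}p_j\le\sum_{\ell>80b}\frac{(7b)^\ell}{\ell!}\le\sum_{\ell>80b}\Big(\frac{7\mathrm eb}{\ell}\Big)^\ell\le4^{-80b}.$$

So $w$ is matched by $s$ sets with distinct heads with probability at most $4^{-80bK^2}$. There are at most $(K+1)^{Kb}\le2^{K^2b}$ words, and a union bound finishes the proof. ∎

### A.2 Proof of Lemma 3.4

By Proposition 2.1, it suffices to give a deterministic learner that makes at most $2D+1$ mistakes on realizable sequences, under any tie-breaking. Let $h_P$ be the target.

The learner keeps a set $J\subseteq[n]$ and a set of *marked* probes, both initially empty. It also keeps an index $j^*$, initially $0$, such that it knows $r_1,\dots,r_{j^*}$. It accepts exactly:

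- $\top$ and all unmarked probes;
- for each phase $j\le j^*$, the vertices $\mathsf{answer}(c,r_j)$ for all contexts $c$ of phase $j$;
- for each phase $j>j^*$, all key vertices of phase $j$ with color $\sigma(J\cup\{j\})$.

Only true probes will be marked. Every center has an accepted out-neighbor, and no center or guard is accepted. So every mistake is a false positive on some true probe $u_j$. The observed vertex identifies $j$.

*Case 1: $j>j^*$.* Let $i=\sigma(J\cup\{j\})$. The observed vertex is $u_j$ or $\mathsf{key}(c_j,r_j,i,\kappa_{j,i})$. Either one reveals $r_{\le j}$, $e_{<j}$ and $\kappa_{j,i}$. The learner adds $j$ to $J$ and sets $j^*=j$.

When $|J|$ reaches $D+1$, let $I$ consist of its first $D$ elements. The learner knows every key and seed in equation (2) for $I$. It computes $r$ and sets $j^*=n$. Thus Case 1 occurs at most $D+1$ times.

*Case 2: $j\le j^*$.* No out-neighbor of $u_j$ is accepted, so the learner observes $u_j$ itself and learns $P(\xi_j)$. It marks $u_j$, which causes no further mistakes. After $D$ occurrences of Case 2, it interpolates $P$ and plays $h_P$ from then on. ∎

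### A.3 Proof of Theorem 3.2

The bound on $\mathsf{SLdim}$ is Lemma 3.4. Fix a randomized learner.

**Tie-breaking.** An agent moves to its first accepted out-neighbor, and stays in place if there is none. Answer vertices come first, in a fixed order on $Q$, followed by key vertices in order of color. A probe is *exposed* if none of its out-neighbors is accepted when it arrives.

**The sequence.** Given any datum $\omega$, valid or not, and tags $\tau\in F^n$, generate $T$ agents as follows. Start in phase 1. In each round of phase $j$, independently:

- with probability $1/(2K+1)$, present $(\mathsf{probe}(c_j,r_j,\kappa_j,\tau_j),-1)$ and end the phase;
- with probability $K/(2K+1)$ each, present $(\mathsf{center}(c_j,a,\lambda),+1)$ or $(\mathsf{guard}(c_j,a,\lambda),-1)$, for a fresh uniform $(a,\lambda)$.

We call the latter rounds *tests*. After phase $n$, present $(\top,+1)$. This sequence does not depend on the learner's actions, and every unexposed probe in it causes a mistake.

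Stop the run at the learner's $(n/2)$-th mistake, or after round $T$ if there is none. Let $\mathcal B$ be the event that the learner reaches $n/2$ mistakes and that at most $6b$ probes are exposed in the stopped run.

Steps 1–3 take $\omega$ and $\tau$ to be independent and uniform, and write $\Pr_0$ for this distribution.

**Step 1: $\Pr_0[\mathcal B]\ge1/2$.**

Consider a round of phase $j$, and condition on the earlier agents and the learner's coins. The classifier is then fixed, while $(r_j,\kappa_j)$ is still uniform. Let $\alpha$ be the fraction of pairs $(a,\lambda)$ for which $\mathsf{center}(c_j,a,\lambda)$ has no accepted out-neighbor.

For each such pair, the classifier errs on the guard if it accepts the center, and errs on the center otherwise. So the probability of a mistake on a test is at least $K\alpha/(2K+1)$.

A probe can be exposed in two ways. Its center may have no accepted out-neighbor, which has probability $\alpha$. Otherwise $\mathsf{answer}(c_j,r_j)$ must be the only accepted answer vertex of context $c_j$, which has probability at most $1/K$. Hence, in this round,

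$$\Pr[\text{exposure}]\le\frac{\alpha+1/K}{2K+1}\le\frac{\Pr[\text{mistake on a test}]+\Pr[\text{probe}]}{K}.$$

Summing over the stopped run, the expected number of exposures is at most $(n/2+n)/K=3b/2$. By Markov's inequality, there are more than $6b$ with probability at most $1/4$.

The $n$ phases need $(2K+1)n=T/4$ rounds in expectation. So they need more than $T$ rounds with probability at most $1/4$. If neither bad event occurs, the learner reaches $n/2$ mistakes, because $n-6b\ge n/2$.

**Step 2: unseen shares are nearly uniform.**

Suppose probe $j$ appears in the stopped run. Split $\mathcal K$ into at most two parts, according to whether that round's classifier accepts $\mathsf{key}(c_j,r_j,i,\cdot)$. Let $C_{j,i}$ be the part containing $\kappa_{j,i}$. If probe $j$ does not appear, put $C_{j,i}=\mathcal K$. Call $\kappa_{j,i}$ *opened* if, in the stopped run, probe $j$ is exposed or moves to its key vertex of color $i$.

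Let the *transcript* $V$ consist of:

- all randomness other than $\kappa$, including $r$, $e$, $\tau$ and the learner's coins;
- all the sets $C_{j,i}$;
- the indices and values of the opened keys.

By induction on rounds, replacing unopened keys by other members of their sets $C_{j,i}$ changes no classifier and no observation in the stopped run. So $V$ determines $\mathcal B$. Moreover, given $V$, the unopened keys are independent and uniform on their sets.

For nonempty $C\subseteq\mathcal K$ and $z\in Y$, let $\delta(C,z)$ be the total variation distance between the law of $\mu(z)$, for uniform $\mu\in C$, and the uniform law on $Y$. Distinct keys agree on at most one point. So for uniform $z$,

$$\mathbb E_z\sum_{y\in Y}\Big(\Pr_\mu[\mu(z)=y]-\frac1{|Y|}\Big)^2\le\frac1{|C|}.$$

By Cauchy–Schwarz, $\mathbb E_z\,\delta(C,z)\le\frac12\sqrt{|Y|/|C|}$.

The seed $e_j$ is first used after phase $j$, so it is independent of $C_{j,i}$. The key $\kappa_{j,i}$ is independent of the partition defining $C_{j,i}$, so $\mathbb E[1/|C_{j,i}|]\le2/|Y|^2$. Jensen's inequality now gives $\mathbb E\,\delta(C_{j,i},e_j)\le|Y|^{-1/2}$.

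Put $\eta(V)=\sum_{j,i}\delta(C_{j,i},e_j)$. Given $V$, the values $\kappa_{j,i}(e_j)$ of the unopened keys are jointly within distance $\eta(V)$ of independent uniform elements of $Y$. By (1),

$$\mathbb E\,\eta(V)\le\tfrac18|R|^{-|\mathcal I|}.\tag{4}$$

**Step 3: imposing the uncorrupted equations.**

Define $w$ from $V$ as follows. Put $w_j=*$ if probe $j$ was exposed, $w_j=i$ if it moved to a key vertex of color $i$, and $w_j=1$ otherwise. On $\mathcal B$, this is a word. For $Z\subseteq[n]$, let $\mathcal B_Z$ be the event that $\mathcal B$ holds and $Z$ meets every set matching $w$.

Draw $Z$ as $K\log K$ uniform samples from $[n]$, independent of each other and of everything else. It misses a given head with probability $(1-80/K)^{K\log K}\le K^{-80}$. By Lemma 3.3 and Step 1,

$$\mathbb E_Z\Pr\nolimits_0[\mathcal B_Z]\ge\tfrac12(1-K^{-78})\ge\tfrac14.$$

Fix $Z$ with $|Z|\le K\log K$ and $\Pr_0[\mathcal B_Z]\ge1/4$.

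Let $\mathcal C$ be the event that (2) holds for every $I$ disjoint from $Z$, and let $m$ be the number of such sets. For uniform $y\in Y$, the coordinates $y[I]$ are independent and uniform in $R$. Different equations use different coordinates, so

$$\pi:=\Pr\nolimits_0[\mathcal C]=|R|^{-m}\ge|R|^{-|\mathcal I|}.$$

On $\mathcal B_Z$, none of these $m$ sets matches $w$. So each of their equations involves an unopened key. If the values of the unopened keys were independent and uniform, the $m$ equations would again hold with probability exactly $\pi$. Therefore $\Pr_0[\mathcal C\mid V]\ge\pi-\eta(V)$ on $\mathcal B_Z$. With (4), this gives

$$\Pr\nolimits_0[\mathcal B\mid\mathcal C]\ge\frac{\pi\Pr_0[\mathcal B_Z]-\mathbb E\,\eta(V)}{\pi}\ge\frac18.\tag{5}$$

**Step 4: exhibiting a good hypothesis.**

Draw $\omega$ uniformly subject to $\mathcal C$. For each $I$ that meets $Z$, take $j=\min(I\cap Z)$ and add a constant $y$ to the key $\kappa_{j,\sigma_j(I)}$. Choose $y$ so that $y[I]$ makes (2) hold for $I$, and $y[I']=0$ for all $I'\ne I$. The result is a valid datum $\omega^\star$ that differs from $\omega$ only in the keys of phases in $Z$.

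Draw $P$ uniformly among polynomials of degree less than $D$ with $P(0)=\omega^\star$. Generate the sequence from the original datum $\omega$ and the tags $\tau_j=P(\xi_j)$. The hypothesis $h_P$ is correct on all tests and on $\top$. For $j\notin Z$, the probe presented is its true probe $u_j$. Hence $\mathsf{OPT}\le|Z|$ for every outcome.

It remains to check that the new tags preserve (5). Fix $\omega$, the learner's coins, and the random choices made in generating the sequence. The run depends on $\tau_j$ only if probe $j$ is exposed, and whether it is exposed does not depend on $\tau_j$. So $\mathcal B$ is decided by adaptively reading at most $6b$ tags.

Any $D-1\ge6b$ of the values $P(\xi_j)$ are independent and uniform. Thus $\mathcal B$ has the same probability as with uniform tags, which is at least $1/8$ by (5). The expected number of mistakes is at least $n/16$, and some fixed sequence in the support attains this. ∎

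### A.4 Proof of the lower bound in Theorem 3.1

Presenting one isolated vertex $k$ times with uniform labels gives $\mathcal M^{\rm rand}\ge k/2$. Presenting $d$ isolated vertices with uniform labels, for the class of all labelings, gives $\mathcal M^{\rm rand}\ge d/2$. These bounds suffice if $d<321$, $\Delta<512$ or $k<2048$.

Otherwise, put $b=\lfloor(d-1)/320\rfloor$. Let $K$ be the largest power of two with $2K\le\Delta$ and $K\log K\le k$. Then $K\ge256$ and $K\ge\min\{\Delta/4,\ k/(2\log k)\}$. Theorem 3.2 gives $\mathcal M^{\rm rand}\ge Kb/16$. Together with the bound $k/2$, this proves the claim. ∎

## B Supplementary Materials for Section 4

### B.1 Proof of Theorem 4.1

Fix a round and condition on the past. The active copies have total $p$-mass at least $1/2$. So an active copy $i$ is played with probability at most $1/L+2p_i\le4p_i$. Let $q$ be the total $p$-mass of the active copies that err on the current agent. The probability of a mistake is at most $4q$.

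Each erring active copy $i$ is extended with probability $1/L$, and this multiplies $\Phi$ by $1-p_i/2$. So $\ln\Phi$ drops by at least $q/(2L)$ in expectation. Initially $\Phi=L$, and at the end $\Phi\ge2^{-\min_in_i}$. Summing over rounds,

$$\mathbb E[\text{mistakes}]\le8L\big(\ln L+\mathbb E\min_in_i\big).$$

Let $\ell_i$ count the corrupted rounds in which $J=i$, and put $\ell=\min_i\ell_i\le k/L$. By (3), $\min_in_i\le(\ell+1)(d+1)$. It therefore suffices to prove $\mathbb E\ell\le1$.

The corrupted rounds are fixed in advance. So the $\ell_i$ are the loads of $L$ bins after at most $k$ independent uniform throws. The number of empty bins has mean

$$\nu\ge L(1-1/L)^k\ge L\,4^{-k/L}\ge L/\sqrt k.$$

The indicators that bins are empty have nonpositive covariances, so the variance is at most $\nu$. Chebyshev's inequality gives $\Pr[\ell\ge1]\le1/\nu$. Therefore

$$\mathbb E\ell\le\frac{k^{3/2}}{L^2}\le\frac{\log^2k}{16\sqrt k}\le1.\qquad∎$$

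### B.2 Proof of Proposition 4.2

Both learners keep a weighted multiset of records, starting with the empty record at weight one. Let $\Psi$ be the total weight. A record whose classifier is known to have erred can be *split*. It is then replaced by itself and an extension, each with a quarter of its weight.

Follow the line of descent that takes the extension on uncorrupted rounds and the unchanged record on corrupted rounds. It is split at most $d+\mathsf{OPT}$ times. So at all times

$$\Psi\ge4^{-(d+\mathsf{OPT})}.\tag{6}$$

The deterministic learner accepts $v$ when the records accepting $v$ have weight at least $\Psi/(\Delta+2)$.

- After a false positive at $v$, it splits the records accepting $v$. Each of them errs, and $v$ is a best response to each.
- After a false negative at $v$, it knows that $x_t=v$ and that it rejected all of $N^+[v]$. It splits the records rejecting all of $N^+[v]$. Since $|N^+[v]|\le\Delta+1$, they have weight at least $\Psi/(\Delta+2)$.

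Each mistake multiplies $\Psi$ by at most $1-\frac1{2(\Delta+2)}$. By (6), there are at most $2\ln4\cdot(\Delta+2)(d+\mathsf{OPT})$ mistakes, and $2\ln4<3$.

The randomized learner plays a record drawn in proportion to weight. After seeing $(x_t,y_t)$, it splits all erring records. If $q_t$ is its probability of a mistake, then $\Psi$ is multiplied by $1-q_t/2$. By (6), $\sum_tq_t\le2\ln4\cdot(d+\mathsf{OPT})$. ∎

## C Supplementary Materials for Section 5

### C.1 Proof of Theorem 5.1

The upper bounds follow from (3), applied to a single copy extended on every mistake, and from Proposition 4.2.

**The instance.** Let $E=\mathbb F_q^{d+1}$ for a prime power $q\ge\Delta^2(d+1)$. For each list $x\in E^\Delta$, the graph has a component with a guard, a center, and leaves $(x,1),\dots,(x,\Delta)$. The guard points to the center, and the center points to the leaves.

Each proper subspace $W\subsetneq E$ gives a hypothesis $h_W$. In component $x$, it accepts only the leaf $(x,i)$ for the first $i$ with $x_i\notin W$. It accepts nothing there if no such $i$ exists.

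**The dimension is at most $d$.** For target $W$, a learner keeps a subspace $U\subseteq W$, initially $\{0\}$, and plays $h_U$. After a mistake in component $x$, the classifiers $h_U$ and $h_W$ must differ there. Since $U\subseteq W$, there is then a first $i$ with $x_i\notin U$, and this $x_i$ lies in $W$. The learner replaces $U$ by $U+\langle x_i\rangle$. This happens at most $\dim W\le d$ times.

**Forcing a mistake.** Given a list $x$ and the learner's classifier, the adversary chooses an agent in component $x$:

1. If the guard or the center is accepted, it presents the guard with label $-1$.
2. Otherwise, if no leaf is accepted, it presents the center with label $+1$.
3. Otherwise, it presents an accepted leaf with label $-1$.

The learner errs in each case, whatever feedback it received earlier. A hypothesis that accepts a leaf of this component errs only if that very leaf is presented.

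**First strategy: $m(d+1)-1$ mistakes, where $m=\min\{\Delta,k+1\}$.** The adversary maintains subspaces

$$W_1\subseteq\dots\subseteq W_m\subseteq W_{m+1}=E,$$

with $W_1=\dots=W_m=\{0\}$ initially. The invariant is that, whenever $W_i\ne E$, the hypothesis $h_{W_i}$ has erred on at most $m-i$ of the agents so far.

Call $i\le m$ a *step* if $W_i\ne W_{i+1}$. For each step $i$, choose $x_i\in W_{i+1}\setminus W_i$ so that $W_i'=W_i+\langle x_i\rangle$ satisfies one of the following:

- (a) $W_i'=W_{i+1}$;
- (b) no vector from an earlier list lies in $W_i'\setminus W_i$.

If $\dim(W_{i+1}/W_i)=1$, then (a) is automatic. Otherwise the quotient has at least $q+1$ lines. Each of the fewer than $q$ earlier vectors excludes at most one line, so (b) can be met. Put $x_i=0$ for all other $i\in[\Delta]$, and force a mistake in component $x$.

If $W_j\ne E$, then $h_{W_j}$ accepts leaf $i$, where $i$ is the largest index with $W_i=W_j$. Indeed, this $i$ is a step, every earlier entry of $x$ lies in $W_i$, and $x_i$ does not. So a hypothesis in the chain errs only if the agent presented is leaf $i$ for a step $i$. In that case, replace $W_i$ by $W_i'$. We check the invariant at each index.

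- For $j<i$ with $W_j$ equal to the old $W_i$, the hypothesis had at most $m-i$ errors. It now has at most $m-i+1\le m-j$.
- For any other $j\ne i$, there is no new error.
- At index $i$ under (a), the invariant is inherited from index $i+1$.
- At index $i$ when (a) fails, $W_i'$ is proper and satisfies (b). So $h_{W_i'}$ agrees with $h_{W_i}$ on every earlier component. It is also correct in this round, because $x_i\in W_i'$.

Each round raises $\sum_{i\le m}\dim W_i$ by at most one. So after $m(d+1)-1$ rounds we still have $W_1\ne E$, and hence $\mathsf{OPT}\le m-1\le k$.

**Second strategy: $m'(k+1)-1$ mistakes, where $m'=\min\{\Delta,d+1\}$.** This is the star argument of [ABY23]. In every round, use the same list $x$, whose first $m'$ entries are linearly independent. For $i\le m'$, the hypothesis of $\langle x_1,\dots,x_{i-1}\rangle$ accepts leaf $i$. At most one of these $m'$ hypotheses errs in each round. After $m'(k+1)-1$ rounds, one of them has at most $k$ errors.

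Finally,

$$\max\{m(d+1),\ m'(k+1)\}=\min\{(k+1)(d+1),\ \Delta(\max\{k,d\}+1)\},$$

so the better of the two strategies gives the stated lower bound. ∎
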